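# On Short Proofs for the Learnability of Quasimetrics

Claude

*Autonomous unpublished manuscript*

## Abstract

A trip along a one-way road is short, while the trip back may be long. Wang and Isola proved two main theorems about learning such distances, called *quasimetrics*. Orthogonally equivariant algorithms can fail arbitrarily badly, and Poisson Quasimetric Embeddings (PQEs) represent every finite quasimetric with distortion controlled by its treewidth. We give short, self-contained proofs of both at full strength. The first follows from one involution on six points, two triangle inequalities and a one-line second-moment sum. The second follows by adding up lengths of intervals.

## 1 Introduction

A network that predicts distances usually reads a pair of points as one long vector. Nothing tells it that the end of one pair is the start of another, yet the triangle inequality depends on exactly this information.

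Wang and Isola [1] turned this observation into an impossibility theorem (their Theorem 4.6). They also proposed PQEs, which satisfy the triangle inequality by design, and bounded their distortion (their Theorem 5.2). The proof of the first result uses two failure patterns, two second-moment calculations with fourteen cases each, and a transfer between sampling models. The second relies on a multiscale embedding theorem [2] and on Hiraguchi's theorem on order dimension.

Here we ask: *how little is needed to prove these theorems?* Our contributions are the following.

- We find a single failure pattern that is its own mirror image. It gives the impossibility theorem with the same probability and the same range of sample sizes (Section 3).
- We prove the PQE guarantee from the definition of treewidth, with no choice of scales and no dimension theory. The argument gives distortion $O(t\log n)$ in place of $O(t\log^2 n)$, matching a recent bound of An and Filtser [3] (Section 4).

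The appendix contains the complete proofs. They assume no result of [1], [2] or [3].

## 2 Preliminaries on Quasimetrics and Their Learning

**Definition 2.1 (Quasimetric and Treewidth).** A *quasimetric* on a finite set $\mathcal X$ is a function $d:\mathcal X^2\to[0,\infty)$ that vanishes exactly on the diagonal and satisfies $d(x,z)\le d(x,y)+d(y,z)$. Its *treewidth* is the least treewidth of a positively weighted digraph on $\mathcal X$ with shortest-path distance $d$.

A graph has treewidth at most $t$ if the nodes of some tree can be given *bags* of at most $t+1$ vertices with two properties. The ends of each edge share a bag, and the bags containing any one vertex form a nonempty subtree. Edge directions play no role.

**Assumptions.** As in [1], $\mathcal X$ consists of $n\geq 2$ points of a Euclidean space. The training set $S$ is a uniformly random $m$-element subset of $\mathcal X^2$. The learner receives each pair in $S$ as a concatenated vector, labeled by its distance. It returns a predictor $\hat d:\mathcal X^2\to\mathbb R$.

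**Definition 2.2 (Distortion and Violation [1]).** For $\hat d\ge0$, let
$$
\operatorname{dis}_S(\hat d)=\max_{\substack{(x,y)\in S\\x\ne y}}\frac{\hat d(x,y)}{d(x,y)}\cdot\max_{\substack{(x,y)\in S\\x\ne y}}\frac{d(x,y)}{\hat d(x,y)},
\qquad
\operatorname{vio}(\hat d)=\max_{x,y,z\in\mathcal X}\frac{\hat d(x,z)}{\hat d(x,y)+\hat d(y,z)}.
$$
Here $0/0=1$ and $a/0=\infty$ for $a>0$. The distortion is infinite if $\hat d$ vanishes on an off-diagonal pair of $S$. Distortion without a subscript refers to $S=\mathcal X^2$.

## 3 Analysis of Equivariant Learning Algorithms

**Overview.** We exhibit four labeled pairs on which every equivariant algorithm fails. We then find the same obstruction inside a large random training set.

**Definition 3.1 (Orthogonal Equivariance).** An algorithm is *orthogonally equivariant* if $\mathsf{Alg}(\mathcal D)=\mathsf{Alg}(T\mathcal D)\circ T$ for all labeled datasets $\mathcal D$ and all orthogonal maps $T$ of the concatenated input space. The dataset $T\mathcal D$ has transformed inputs and unchanged labels.

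### 3.1 A Six-Point Example

Take points $1,\dots,6$ with one-hot features, and read their names modulo $6$. Build a two-way road $2\rightleftarrows3$ and a one-way road $4\to1$. These three pairs have distance $1$, and all other pairs of distinct points have a huge distance $c$. The map
$$T(x,y)=(y+1,\;x-1)$$
permutes the twelve input coordinates, so it is orthogonal. It acts as follows.

| Role | Action of $T$ | True distance |
|---|---|---|
| training | exchanges $(2,3)$ and $(4,1)$ | $1$ for both |
| training | fixes $(3,2)$ | $1$ |
| training | fixes $(2,1)$ | $c$ |
| test | exchanges $(2,2)$ and $(3,1)$ | $0$ and $c$ |

**Failure case.** The training data are invariant under $T$, so an equivariant algorithm predicts the same value on both test pairs. That value must be small, because the round trip $2\to3\to2$ is short. It must also be large, or else $2\to3\to1$ would be a shortcut for the distant pair $(2,1)$.

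### 3.2 Random Training Sets

A random training set $S$ is rarely invariant. In a space with many roads, however, some copy of $T$ will usually preserve all of its labels. The same conflict then makes the algorithm fail on $S$ or on $TS$.

**Theorem 3.2 (Failure of Equivariant Algorithms; Theorem 4.6 of [1]).** For every real sequence $(f_n)$ there are quasimetric spaces $(\mathcal X_n,d_n)$, with $\mathcal X_n\subset\mathbb R^n$ and $|\mathcal X_n|=n$, that have the following property. Suppose that
$$m/n^2=\omega(n^{-1/2})\qquad\text{and}\qquad 1-m/n^2=\omega(n^{-1/3}).$$
Then every orthogonally equivariant algorithm, with probability at least $1/2-o(1)$ over $S$, returns a predictor $\hat d$ such that

- $\hat d$ takes a negative value, or
- $\max(\operatorname{dis}_S(\hat d),\operatorname{vio}(\hat d))\ge f_n$.

The proof is in Appendix A.

## 4 Guarantees for Poisson Quasimetric Embeddings

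A PQE [1] has a matrix-valued encoder $F$, weights $\alpha_i\ge0$, independent Poisson processes $N_{ij}$, and sets $A(u)$ indexed by $u\in\mathbb R$. The count $N_{ij}(A)$ is a Poisson variable with mean $\mu_{ij}(A)$. The prediction is
$$
\hat d(x,y)=\sum_i\alpha_i\Big(1-\prod_j\kappa_{ij}\big(F(x)_{ij},F(y)_{ij}\big)\Big),
\qquad
\kappa_{ij}(u,v)=\mathbb P\big[N_{ij}(A(u))\le N_{ij}(A(v))\big].
\tag{1}
$$
There are two standard forms.

- **PQE-LH** uses Lebesgue measure and half-lines $A(u)=(-\infty,u]$, truncated at a point below all latent values. Here $\kappa(u,v)=e^{-(u-v)^+}$.
- **PQE-GG** uses $A(u)=\{(a,b):0\le b\le\varphi(a-u)\}$, where $\varphi$ is the standard Gaussian density. Its measures are centered Gaussian in $a$ and Lebesgue in $b$, with adjustable variance and scale. We need only $\lambda\varphi(a)\,da\,db$ with $\lambda>0$.

**Theorem 4.1 (PQE Guarantee; contains Theorem 5.2 of [1]).** Every $n$-point quasimetric space of treewidth $t$ has a PQE-LH and a PQE-GG with violation $1$ and distortion at most
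$$5(t+1)(1+\log_2n)=O(t\log n).$$
The encoder can be a ReLU network with any positive number of hidden layers, hidden width $n$, and at most $n^3$ outputs.

The idea is to close each edge of the underlying graph at certain times, for a total of $O(t\log n)$ times its length. The schedule makes $y$ unreachable from $x$ at least until time $d(x,y)/2$. The total time for which $y$ is unreachable from $x$ therefore approximates $d(x,y)$, and (1) can compute this time to any accuracy. The proof is in Appendix B.

## 5 Related Work

**Quasimetric learning.** The original theorems and the definitions above are due to Wang and Isola [1]. We keep their strategy for the negative result: use one-hot features, pair training sets that impose conflicting triangle inequalities, and find such sets by a second moment. The space, the self-paired pattern and the resulting count are new here.

**Lower bounds from symmetry.** Ng [4] derived sample-complexity lower bounds from rotational invariance. Li, Zhang and Arora [5] developed this method for fully connected networks, and Mohamadi et al. [6] used equivariance to study modular addition. Double counting of switchings and the second-moment method are standard combinatorial tools; see [7] for the latter.

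**Directed embeddings.** Mémoli, Sidiropoulos and Sridhar [2] embedded quasimetrics into mixtures of $0$–$1$ quasimetrics with distortion $O(t\log^2n)$. Our rule for closing edges is theirs, as is the reason it separates distant points. An and Filtser [3, Lemma 18] obtained $O(t\log n)$ by reanalyzing that multiscale construction. We claim no new bound for such mixtures. Our simplification is to integrate once over the radius.

**Other ingredients.** Lemma B.1 is the classical separator recursion for elimination trees [8]. Representing a preorder by its down-sets is also classical. The interpolation argument for the encoder is from Zhang et al. [9].

## 6 Implications

The negative result needs very little structure. The hard space has only two nonzero distances, and the proof uses only permutations of the input coordinates. It therefore applies to every learner that treats those coordinates symmetrically, whether or not it is equivariant to rotations.

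The distortion bound needs just as little from Poisson processes. It is enough that one latent coordinate can compare two bits with arbitrarily small error.

# Appendix

## A Proof and Discussions for Section 3

### A.1 Proof of Theorem 3.2

**Proof strategy.** We build a space with many copies of the six-point pattern. Among the training sets that match any one copy, the algorithm succeeds on at most half. Almost all training sets match nearly the same number of copies, so averaging finishes the proof.

*Proof.* We may assume that $f=f_n\ge1$. Put $c=3f^3$ and $k=\lfloor n/6\rfloor$. Call $S$ *successful* if the predictor trained on it is non-negative and has $\operatorname{dis}_S<f$ and $\operatorname{vio}<f$.

**1. Build the space and its patterns.** Let $\mathcal X_n$ be the standard basis of $\mathbb R^n$. Inside it choose disjoint *blocks*, $k$ of each of four types:
$$2\rightleftarrows3,\qquad 4\to1,\qquad 5,\qquad 6.$$
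Blocks of the first two types are *roads*, and the others are single points. Let $E$ be the set of all arrows. Define $d=d_n$ to be $0$ on the diagonal, $1$ on $E$, and $c$ elsewhere. For distinct $x,y,z$, the pairs $(x,y)$ and $(y,z)$ cannot both lie in $E$, so $d(x,y)+d(y,z)\ge c\ge d(x,z)$. Hence $d$ is a quasimetric.

A *pattern* $P$ is a choice of one block of each type, so there are $k^4$ patterns. Name the points of $P$ by $1,\dots,6$ as above, modulo $6$. Say that $S$ *matches* $P$ if it contains the four pairs of
$$I=\{(2,3),(3,2),(4,1),(2,1)\}$$
and avoids the twelve pairs of
$$H=\{(x,x),\ (x+1,x-1):x=1,\dots,6\}.$$

**2. At most half of the sets matching $P$ are successful.** Let $\pi$ be the permutation of $\mathcal X_n$ that sends $x$ to $x+1$ on $P$, swaps the two ends of every other road, and fixes all remaining points. Define
$$T(x,y)=(\pi y,\pi^{-1}x).$$
This is an involution, induced by a permutation of the coordinates of $\mathbb R^{2n}$.

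The map $T$ exchanges $(2,3)$ with $(4,1)$, and fixes $(2,1)$ and every other arrow. It therefore preserves $I$ and $E$. On $P$ it exchanges $(x,x)$ with $(x+1,x-1)$, so it preserves $H$. It also permutes the diagonal pairs outside $P$, where $\pi=\pi^{-1}$. All remaining pairs have distance $c$, and $T$ must permute them among themselves. Thus $d\circ T=d$ outside $H$.

It follows that $S\mapsto TS$ is an involution on the training sets matching $P$, and that it carries correct labels to correct labels. By equivariance, the predictors $g$ and $g'$ trained on $S$ and $TS$ satisfy $g=g'\circ T$.

Suppose that both sets are successful. The two violation bounds give
$$
\begin{aligned}
g(2,1)&\le f\,\big(g(2,3)+g(3,1)\big),\\
g(3,1)=g'(2,2)&\le f\,\big(g'(2,3)+g'(3,2)\big)=f\,\big(g(4,1)+g(3,2)\big).
\end{aligned}
$$
The distortion bound on $S\supseteq I$ gives $g(e)<f\,g(2,1)/c$ for each of the three arrows $e\in I$. Therefore
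$$g(2,1)<(f+2f^2)\,\frac fc\,g(2,1)\le g(2,1),$$
a contradiction. So $S$ and $TS$ are never both successful, even when they coincide.

**3. The number of matched patterns is concentrated.** Let $Z$ be the number of patterns that $S$ matches. Put $p=m/n^2$ and $q=1-p$. The hypotheses say that $np^2\to\infty$ and $nq^3\to\infty$. Since $\max(p,q)\ge1/2$, they give $kp^2q^3\to\infty$.

The probability that $S$ contains $a$ given pairs and avoids $b$ others is, in falling factorials,
$$\frac{(m)_a\,(n^2-m)_b}{(n^2)_{a+b}}=(1+o(1))\,p^aq^b\qquad(a+b\le32),$$
because $m$ and $n^2-m$ tend to infinity. In particular, $\mathbb EZ=(1+o(1))k^4p^4q^{12}$.

Assign each pair of $I\cup H$ to a block that contains one of its endpoints.

| Block | Required pairs | Forbidden pairs |
|---|---|---|
| $2\rightleftarrows3$ | $(2,3),(3,2)$ | $(2,2),(3,3),(3,1)$ |
| $4\to1$ | $(4,1),(2,1)$ | $(1,1),(4,4),(4,2)$ |
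| $5$ | none | $(5,5),(5,3),(1,5)$ |
| $6$ | none | $(6,6),(2,6),(6,4)$ |

Suppose that two patterns share exactly $j$ blocks. A pair constrained by both has both endpoints in shared blocks, so it appears in one of those $j$ rows. The patterns thus have at most $2j$ required pairs and $3j$ forbidden pairs in common. Hence $S$ matches both with probability at most $(1+o(1))p^{8-2j}q^{24-3j}$. (If their requirements conflict, the probability is zero.)

Each pattern shares exactly $j$ blocks with at most $\binom4jk^{4-j}$ patterns, so
$$
\frac{\mathbb E[Z^2]}{(\mathbb EZ)^2}\le(1+o(1))\sum_{j=0}^4\binom4j(kp^2q^3)^{-j}=1+o(1).
$$
By Cauchy–Schwarz, $\mathbb E\,|1-Z/\mathbb EZ|=o(1)$.

**4. Average over patterns.** Let $W$ be the indicator that $S$ is successful. All training sets are equally likely, so summing Step 2 over the patterns gives $\mathbb E[WZ]\le\frac12\mathbb EZ$. Therefore
$$
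\mathbb P[S\text{ is successful}]\le\frac{\mathbb E[WZ]}{\mathbb EZ}+\mathbb E\left|1-\frac Z{\mathbb EZ}\right|\le\frac12+o(1).\qquad\blacksquare
$$

### A.2 Discussions

**The two exponents.** Each block can be chosen in $k$ ways, and accounts for at most two required and three forbidden pairs. This explains the thresholds $n^{-1/2}$ and $n^{-1/3}$.

**Repeated points.** Step 2 uses the triple $(2,3,2)$, which the definition of violation in [1] allows. One could instead restrict violation to distinct triples and require $\hat d(x,x)=0$ separately. Then $g'(2,2)=0$, and the same proof applies.

**Comparison with the original pairing.** A pairing of training sets must preserve every label. In the space of [1], $d(y^{\mathsf{left}},z_j)=c$ and $d(y^{\mathsf{right}},z_j)=2$ for all $j$. The pairing there exchanges these two $y$'s as first inputs, but withholds only one $z_j$ for each. As we read it, the other sampled pairs $(y^{\mathsf{left}},z_j)$ then receive incorrect labels. Our argument avoids this difficulty because $d\circ T=d$ on every pair outside $H$.

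## B Proofs for Section 4

Fix a weighted digraph $G$ of treewidth $t$ with shortest-path distance $d$, and put $D=(t+1)(1+\log_2n)$. Distances are finite and $n\ge2$, so $t\ge1$ and $D=O(t\log n)$.

### B.1 Hubs

**Lemma B.1 (Hubs).** In any $n$-vertex graph of treewidth at most $t$, each vertex $v$ can be given a set $L(v)$ of at most $D$ vertices so that the following holds. Every path contains a vertex $s$, its *hub*, that belongs to $L(v)$ for all $v$ on the path.

*Proof.* Deleting some bag $K$ leaves only components with at most $n/2$ vertices, ignoring directions. Suppose not. Then deleting the bag at any tree node leaves a component with more than $n/2$ vertices, and those vertices occur in only one branch at that node. Let each node point into that branch. A tree has more nodes than edges, so two adjacent nodes point at each other. Their two large components occur only on opposite sides of that edge. They are therefore disjoint, which is impossible.

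Now induct on $n$. Put $L(v)=K$ for $v\in K$. For $v$ in a component $C$ of the remainder, put $L(v)=K\cup L_C(v)$, where $L_C$ comes from the induction. The size bound holds because $|C|\le n/2$. If a path meets $K$, any of its vertices in $K$ is a hub. Every other path lies within one component and has a hub there. $\blacksquare$

### B.2 Proof of Theorem 4.1

**Proof strategy.** We approximate $d$ by a duration of unreachability, record reachability in bits, and let the PQE compare those bits.

*Proof.*

**1. Close edges over time.** Declare the edge $(u,v)$ closed at the times in
$$\bigcup_{s\in L(u)}\Big(\big[d(v,s),d(u,s)\big)\ \cup\ \big[d(s,u),d(s,v)\big)\Big),$$
where $[a,b)$ is empty if $a\ge b$. Let $\rho(x,y)$ be the Lebesgue measure of the set of times at which there is no open directed path from $x$ to $y$. We claim that
$$\tfrac12\,d(x,y)\le\rho(x,y)\le2D\,d(x,y).\tag{2}$$

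By the triangle inequality, each of the at most $2D$ intervals of an edge $(u,v)$ has length at most $d(u,v)$. Summing along a shortest path gives the upper bound.

For the lower bound, take any directed path from $x$ to $y$, with hub $s$. Between $x$ and $s$, the value $d(\cdot,s)$ moves from $d(x,s)$ to $0$. The intervals $[d(v,s),d(u,s))$ of those edges therefore cover $[0,d(x,s))$. Likewise, the intervals $[d(s,u),d(s,v))$ between $s$ and $y$ cover $[0,d(s,y))$. One of these two ranges contains $[0,d(x,y)/2)$. So at each time in $[0,d(x,y)/2)$, every path from $x$ to $y$ has a closed edge. This proves (2).

**2. Record reachability in bits.** Let $0=z_0<\dots<z_h$ be the values of $d$, so that $h<n^2$. Put $\alpha_i=z_i-z_{i-1}$. The open edges form a fixed graph $G_i$ during $[z_{i-1},z_i)$, and all edges are open from time $z_h$ on.

For $j\in\mathcal X$, let $b_{ij}(x)$ be $1$ if $j$ reaches $x$ in $G_i$, and $0$ otherwise. Every vertex reaches itself. Then $x$ reaches $y$ in $G_i$ exactly when $b_{ij}(x)\le b_{ij}(y)$ for all $j$. For one direction concatenate paths, and for the other take $j=x$. Hence
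$$\rho(x,y)=\sum_{i=1}^h\alpha_i\Big(1-\prod_{j\in\mathcal X}\mathbf 1\big[b_{ij}(x)\le b_{ij}(y)\big]\Big).\tag{3}$$

**3. Compare the bits.** Let $F(x)_{ij}$ be $u_0$ or $u_1$ according as $b_{ij}(x)$ is $0$ or $1$. We always have $\kappa(u,u)=1$. The following choices give $\kappa(u_0,u_1)\to1$ and $\kappa(u_1,u_0)\to0$ as $\lambda\to\infty$.

- For PQE-LH, take $u_0=0$ and $u_1=\lambda$. The two probabilities are $1$ and $e^{-\lambda}$.
- For PQE-GG, take $u_0=1$, $u_1=0$ and the measure $\lambda\varphi(a)\,da\,db$. By Chebyshev's inequality, $N(A(u))/\lambda$ converges in probability to $\int\varphi(a)\varphi(a-u)\,da=e^{-u^2/4}/(2\sqrt\pi)$. This limit is strictly larger at $u_1$ than at $u_0$.

In both cases (1) converges to (3) on each of the finitely many pairs. By (2), $\rho$ is positive off the diagonal and has distortion at most $4D$. So $\hat d$ has distortion at most $5D$ for large $\lambda$.

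For the violation, let $V_i(x)$ be the random vector $\big(N_{ij}(A(F(x)_{ij}))\big)_j$. By independence, the $i$th bracket in (1) equals $\mathbb P[V_i(x)\not\le V_i(y)]$ in the coordinatewise order. This vanishes when $x=y$. It satisfies the triangle inequality by transitivity and a union bound. Hence $\operatorname{vio}(\hat d)=1$.

**4. Realize the encoder.** Choose a vector $w$ whose inner products $\tau_1<\dots<\tau_n$ with the points of $\mathcal X$ are distinct, and choose $\tau_0<\tau_1$. Take the hidden units $x\mapsto(w^\top x-\tau_{r-1})^+$ for $r=1,\dots,n$. Their values on $\mathcal X$ form a triangular matrix with positive diagonal. A linear output layer can therefore realize any function on $\mathcal X$, including $F$ with its $hn\le n^3$ coordinates. The hidden values are non-negative, so further ReLU layers can pass them on unchanged. $\blacksquare$
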